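# Parameter-Free Dynamic Regret under Heavy-Tailed Noise by Nested Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online convex optimization on a domain of diameter $D$, with one unbiased stochastic subgradient per round. The true subgradients have norm at most $G$, and the noise has unconditional $p$-th moment at most $\sigma^p$ for some $p\in(1,2]$. Aggarwal (2026a) proved that the minimax dynamic regret at normalized path length $\Lambda_T$ has order

$$
\min\bigl\{GD\sqrt{T\Lambda_T}+\sigma DT^{1/p}\Lambda_T^{(p-1)/p},\ GDT\bigr\},
$$

and that a parameter-free learner attains this rate within a factor $O(1+\log(p/(p-1)))$. We give a short proof with a different learner, a chain of AdaGrad updates whose $j$-th level clips each gradient at the $4^{j+1}$-th largest earlier norm. The upper bound follows from the standard AdaGrad inequality, a sorting argument, and a telescoping sum. It needs no restarts, exponential weights, prior, or knowledge of $T$. The factor becomes $3\sqrt2$ for all $p$, which answers a question left open in that paper. Both terms of the lower bound follow from one testing lemma.

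## 1 Introduction

Dynamic regret compares an online learner with a moving sequence of decisions (Zinkevich, 2003). With heavy-tailed gradients, two unknown quantities affect how the learner should be tuned: how far the comparator travels, and how much of the gradient mass arrives in a few large observations. This paper handles both with one device. A learner that competes with about $k$ diameters of movement can afford to pay for the $k$ largest gradients outright, and needs to learn only from the rest.

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with diameter $D>0$. The learner chooses $x_t\in\mathcal X$, incurs a convex loss $\ell_t(x_t)$, and sees only a noisy subgradient $g_t$. For $u_{1:T}\in\mathcal X^T$, put

$$
R_T(u_{1:T})=\sum_{t=1}^T\bigl(\ell_t(x_t)-\ell_t(u_t)\bigr),\qquad
P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|,\qquad
\Lambda_T=1+\frac{P_T}{D}.
$$

The optimal rate is $GD\sqrt{T\Lambda_T}$ without noise (Zhang et al., 2018), and $GD\sqrt T+\sigma DT^{1/p}$ without movement (Liu, 2025). Aggarwal (2026a) determined the joint rate and showed that it can be attained without knowing $G$, $\sigma$, $p$, or $P_T$. That proof analyzes restarted AdaGrad block by block. It then proves an AdaHedge bound with a nonuniform prior, using entropic potentials and mixability gaps, and absorbs the prior cost into a power of $\Lambda_T$. The absorption makes the constant diverge as $p\to1$, and the paper asks whether such a loss is necessary.

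**Contributions.** We reprove the two principal results of Aggarwal (2026a) under the same assumptions.

- *The parameter-free upper bound.* Theorem 5.1 gives both bounds of the main theorem of that paper, with no constant increased. Its constants are bounded uniformly in $p$ and $\Lambda_T$, so adaptation costs only a numerical factor. One run satisfies the bounds at every horizon.
- *The minimax rate.* Theorem 6.1 recovers the minimax characterization with the original constants $1/20$ and $3$.

The simplification comes from changing the learner. We make no new claim about the algorithm of Aggarwal (2026a).

**Technical novelty.** Suppose each gradient is clipped at the $k$-th largest earlier norm. Whatever the order of arrival, the clipped norms are then exactly the original norms with the $k$ largest replaced by zeros, up to a permutation. We arrange learners with $k=4,16,64,\dots$ in a chain, where each level mixes its own point with the output of the next. The thresholds are nested, so the clipping errors telescope and each large gradient is paid for only once. The mixing costs are bounded by a geometric series whose ratio does not depend on $p$. A mixing weight is itself learned by AdaGrad on $[0,1]$, so one regret inequality covers the whole algorithm.

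**Table 1.** Expected regret in the notation of (3.3). All learners know $\mathcal X$ and $D$, and all bounds may be capped at $GDT$.

| Result | Restriction | Further inputs | Expected regret |
|---|---|---|---|
| Zhang et al. (2018) | exact gradients | $G,T$ | $O(A_T)$ |
| Liu (2025) | fixed comparator | none | $O(H_T)$ |
| Aggarwal (2026a) | none | $T$ | $C_0A_T+C_pB_T$, with $C_p\ge C_0>9$ |
| **Algorithm 1** | none | none | $3\sqrt2\,(A_T+B_T)$ |

## 2 Related Work

**Dynamic regret with exact gradients.** Geometrically spaced stepsizes that share one gradient come from Ader (Zhang et al., 2018). Gokcesu and Kozat (2019) bound the dynamic regret of adaptive gradient descent by the observed gradient energy, and Gokcesu and Kozat (2024) obtain the optimal such bound without knowing the path length. Recursive mixtures of learners also have precedents (Gokcesu and Gokcesu, 2020; Pasteris et al., 2024). What we add to this architecture is a different clipping rank at each level.

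**Dynamic regret with heavy-tailed noise.** Our model, the target rate, and the rarely informative oracle in Section 6 are those of Aggarwal (2026a). Passing from a pathwise bound to an expected one through the $\ell_p$ norm of the noise follows Liu (2025). Aggarwal (2026b) obtains universal constants on every interval, but assumes conditional moment bounds and adds $\log^2(2T)$ to the normalized path length.

**Clipping and outliers.** Cutkosky (2019) clips at the largest earlier norm and telescopes the error. This is the case $k=1$ of our rule. Van Erven et al. (2021) keep a list of the largest norms in order to discard outliers, given a bound on their number. Measuring the largest entries of a sequence in $\ell_1$ and the rest in $\ell_2$ is classical in interpolation theory (Holmstedt, 1970), and the last step of Lemma 5.3 is the usual proof of Stechkin's inequality.

## 3 Problem Setup

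The convex losses $\ell_t:\mathcal X\to\mathbb R$ are fixed in advance. Each has a measurable subgradient selection $s_t$ with $\|s_t(x)\|\le G$ on $\mathcal X$. Let $\mathcal F_t$ be generated by the learner's random seed and $g_1,\dots,g_t$. Each decision $x_t$ is $\mathcal F_{t-1}$-measurable. For some $p\in(1,2]$ and $\sigma\ge0$, the noise $\epsilon_t=g_t-s_t(x_t)$ satisfies

$$
\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E\|\epsilon_t\|^p\le\sigma^p. \tag{3.1}
$$

Comparators are fixed independently of the seed and the noise. Since $\ell_t(x_t)-\ell_t(u_t)\le\langle s_t(x_t),x_t-u_t\rangle$, conditioning on $\mathcal F_{t-1}$ and Cauchy–Schwarz give, respectively,

$$
\mathbb E R_T(u_{1:T})\le\mathbb E\sum_{t=1}^T\langle g_t,x_t-u_t\rangle,
\qquad R_T(u_{1:T})\le GDT. \tag{3.2}
$$

We use the abbreviations

$$
\begin{aligned}
A_T(\Lambda)&=GD\sqrt{T\Lambda}, & B_T(\Lambda)&=\sigma DT^{1/p}\Lambda^{1-1/p},\\
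H_T&=A_T(1)+B_T(1),\qquad & C_T&=GDT.
\end{aligned} \tag{3.3}
$$

For $P\in[0,D(T-1)]$, the minimax regret $\mathfrak R_T(P)$ is the infimum over learners of the supremum of $\mathbb ER_T(u_{1:T})$. The supremum ranges over losses as above, oracles that satisfy (3.1) for every learner, and comparators with $P_T\le P$. The learners in the infimum may know all parameters.

## 4 Algorithm

We use a single update rule. Let $\mathcal K$ be a compact convex set of diameter $\Delta>0$, with Euclidean projection $\Pi_{\mathcal K}$. Given inputs $f_1,f_2,\dots$, *AdaGrad on $\mathcal K$ with multiplier $\eta>0$* sets

$$
y_{t+1}=\Pi_{\mathcal K}\Bigl(y_t-\frac{\eta\Delta f_t}{\rho_t}\Bigr),\qquad
\rho_t=\Bigl(\sum_{s\le t}\|f_s\|^2\Bigr)^{1/2}, \tag{4.1}
$$

with the convention $0/0=0$.

The algorithm has levels $j=0,1,2,\dots$, and level $j$ has rank $k_j=4^{j+1}$. Its threshold $\tau_t^j$ is the $k_j$-th largest of $\|g_1\|,\dots,\|g_{t-1}\|$, counted with multiplicity, and is zero if $t\le k_j$. Its clipped gradient $g_t^j$ is the projection of $g_t$ onto the ball of radius $\tau_t^j$ about the origin.

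> **Algorithm 1: AdaGrad with nested clipping**
>
> **Input:** $\mathcal X$, $D$, and $x_0\in\mathcal X$. Every level starts with the point $y_1^j=x_0$ and the weight $w_1^j=1$.
>
> For $t=1,2,\dots$:
>
> 1. Put $x_t^j=x_0$ for the levels with $k_j\ge t$. For the other levels, in decreasing order of $j$, put
> $$x_t^j=w_t^jy_t^j+(1-w_t^j)x_t^{j+1}. \tag{4.2}$$
> 2. Play $x_t=x_t^0$ and observe $g_t$.
> 3. Update each $y^j$ by AdaGrad on $\mathcal X$ with multiplier $2^j$ and input $g_t^j$.
> 4. Update each $w^j$ by AdaGrad on $[0,1]$ with multiplier $1/\sqrt2$ and input $m_t^j=\langle g_t^j,y_t^j-x_t^{j+1}\rangle$.

A level with $k_j\ge t$ has received only zero inputs. It therefore satisfies (4.2) as well, and need not be stored. Round $t$ uses one oracle call and at most $\log_4t$ projections onto $\mathcal X$. The point $x_t$ lies in $\mathcal X$ and is a measurable function of the earlier observations.

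**Remark 4.1 (Memory).** The order statistics require storing the past norms. Appendix A gives thresholds with the same guarantees that use $O(d\log(t+1))$ memory and arithmetic at round $t$, apart from projections.

## 5 Upper Bounds

**Theorem 5.1 (Parameter-free dynamic regret).** *Assume (3.1). For every $T$ and every fixed comparator $u_{1:T}$, Algorithm 1 satisfies*

$$
\begin{aligned}
\text{(a)}\quad&\mathbb ER_T(u_{1:T})\le\min\Bigl\{3\sqrt2\,\bigl(A_T(\Lambda_T)+B_T(\Lambda_T)\bigr),\ C_T\Bigr\},\\
\text{(b)}\quad&\mathbb ER_T(u_{1:T})\le\min\Bigl\{3\bigl(A_T(\Lambda_T)+B_T(\Lambda_T)\bigr)+h_0(\Lambda_T)H_T,\ C_T\Bigr\},
\end{aligned}
$$

*where $h_0(\Lambda)=\sqrt2\min\{4,\,1+\lfloor\log_4\Lambda\rfloor\}$.*

In Aggarwal (2026a), part (a) has coefficients $C_p\ge C_0>9$, and part (b) has the increasing function

$$
h(\Lambda)=\tfrac{\sqrt5}{2}\bigl[1+2\log(4+\log_2\Lambda)\bigr]
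$$

in place of $h_0$. We have $h_0\le2\sqrt2<h(1)$ on $[1,16)$, and $h_0\le4\sqrt2<h(16)$ everywhere. Thus Theorem 5.1 implies both of the earlier bounds.

### 5.1 One AdaGrad learner

The following inequality is standard. It combines arguments of Zinkevich (2003) and Duchi et al. (2011), and appears in Gokcesu and Kozat (2019, Corollary 2).

**Lemma 5.2 (AdaGrad).** *For any inputs, any $y_1\in\mathcal K$, and any $u_{1:T}\in\mathcal K^T$ of path length $P$, the update (4.1) satisfies*

$$
\sum_{t=1}^T\langle f_t,y_t-u_t\rangle\le\Bigl(\frac{\Delta/2+P}{\eta}+\eta\Delta\Bigr)\rho_T.
$$

*Proof.* Put $u_{T+1}=u_T$ and $\phi_t=\|y_t-u_t\|^2\le\Delta^2$. Factoring the difference of squares gives $\phi_{t+1}\le\|y_{t+1}-u_t\|^2+2\Delta\|u_{t+1}-u_t\|$. Projection does not increase the distance to $u_t$, so expanding the step (4.1) yields

$$
2\eta\Delta\langle f_t,y_t-u_t\rangle
\le\rho_t(\phi_t-\phi_{t+1})+2\Delta\rho_t\|u_{t+1}-u_t\|+\eta^2\Delta^2\frac{\|f_t\|^2}{\rho_t}.
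$$

Sum over $t$. The first terms add up to at most $\sum_t(\rho_t-\rho_{t-1})\phi_t\le\Delta^2\rho_T$, and the second to at most $2\Delta P\rho_T$. The third add up to at most $2\eta^2\Delta^2\rho_T$, because $\|f_t\|^2=\rho_t^2-\rho_{t-1}^2\le2\rho_t(\rho_t-\rho_{t-1})$. Divide by $2\eta\Delta$. ∎

### 5.2 Clipping at a rank

Define the mass removed at level $j$, the norm of what remains, and the size of the noise by

$$
S_j=\sum_{t=1}^T\|g_t-g_t^j\|,\qquad
N_j=\Bigl(\sum_{t=1}^T\|g_t^j\|^2\Bigr)^{1/2},\qquad
Z=\Bigl(\sum_{t=1}^T\|\epsilon_t\|^p\Bigr)^{1/p}.
$$

Let $F(\lambda)=G\sqrt{T\lambda}+Z\lambda^{1-1/p}$, which is nondecreasing in $\lambda$.

**Lemma 5.3 (Clipped gradients).** *For every realization and every $\lambda\in[1,k_j]$,*

$$
\bigl(S_j^2/k_j+N_j^2\bigr)^{1/2}\le F(\lambda)/\sqrt\lambda .
$$

*Proof.* Write $k=k_j$. Let $a_1\ge a_2\ge\cdots$ be the norms $\|g_1\|,\dots,\|g_T\|$ in decreasing order, followed by zeros.

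Start with a list of $k$ zeros. At round $t$, insert $\|g_t\|$ and delete a smallest entry. The list always holds the $k$ largest values so far, so the deleted entry is $\min\{\|g_t\|,\tau_t^j\}=\|g_t^j\|$. At the end the list holds $a_1,\dots,a_k$, and all other values have been deleted. Since $\|g_t-g_t^j\|=\|g_t\|-\|g_t^j\|$, it follows that

$$
S_j=\sum_{i\le k}a_i,\qquad N_j^2=\sum_{i>k}a_i^2 .
$$

The quantity to be bounded is therefore $\|\bar a\|_2$, where the bar replaces each of the first $k$ entries of a sequence by their mean. This operation is linear, and by Jensen's inequality it increases neither the $\ell_2$ norm nor the $\ell_p$ norm.

Let $e_i=\max\{a_i-G,0\}$. Then $\|a-e\|_2\le G\sqrt T$, and $\|e\|_p\le Z$ because $\|g_t\|\le G+\|\epsilon_t\|$. The largest entry of $\bar e$ occurs at least $k$ times, so it is at most $k^{-1/p}Z$. Hence

$$
\|\bar e\|_2^2\le\|\bar e\|_\infty^{2-p}\|\bar e\|_p^p\le k^{1-2/p}Z^2\le\lambda^{1-2/p}Z^2 .
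$$

The triangle inequality gives $\|\bar a\|_2\le G\sqrt T+Z\lambda^{1/2-1/p}=F(\lambda)/\sqrt\lambda$. ∎

### 5.3 Proof of Theorem 5.1

Write $\Lambda=\Lambda_T$. Choose the integer $J\ge0$ with $4^J\le\Lambda<4^{J+1}$, and let $c=2^J+2^{-J}\Lambda$.

*Descending to level $J$.* By (4.2),

$$
\langle g_t^j,x_t^j-x_t^{j+1}\rangle=m_t^j(w_t^j-0),\qquad
\langle g_t^j,x_t^j-y_t^j\rangle=m_t^j(w_t^j-1).
$$

Since $|m_t^j|\le D\|g_t^j\|$, Lemma 5.2 on $[0,1]$ bounds the sum over $t$ of either expression by $\sqrt2DN_j$.

The thresholds are nonincreasing in $j$, and clipping preserves direction, so $\sum_t\|g_t^j-g_t^{j+1}\|=S_{j+1}-S_j$. Consequently, the sums $Q_j=\sum_t\langle g_t^j,x_t^j-u_t\rangle$ satisfy

$$
\begin{aligned}
\textstyle\sum_t\langle g_t,x_t-u_t\rangle&\le DS_0+Q_0,\\
Q_j&\le\sqrt2DN_j+D(S_{j+1}-S_j)+Q_{j+1},\\
Q_J&\le\sqrt2DN_J+cDN_J .
\end{aligned}
$$

The first line replaces $g_t$ by $g_t^0$. The second replaces $x_t^j$ by $x_t^{j+1}$, and then $g_t^j$ by $g_t^{j+1}$. The third replaces $x_t^J$ by $y_t^J$ and applies Lemma 5.2 on $\mathcal X$. Chaining these inequalities gives

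$$
\frac1D\sum_{t=1}^T\langle g_t,x_t-u_t\rangle\le S_J+cN_J+\sqrt2\sum_{j=0}^JN_j. \tag{5.1}
$$

*The cost of level $J$.* With $r=\Lambda/4^J\in[1,4)$, we have $k_J+c^2=(r+2+5/r)\Lambda\le8\Lambda$. Cauchy–Schwarz and Lemma 5.3 with $\lambda=\Lambda$ give

$$
S_J+cN_J\le\sqrt{k_J+c^2}\,\bigl(S_J^2/k_J+N_J^2\bigr)^{1/2}\le2\sqrt2\,F(\Lambda). \tag{5.2}
$$

*The cost of mixing.* For $j\le J$, Lemma 5.3 with $\lambda=4^{\min\{j+1,J\}}\le\Lambda$ gives $N_j\le2^{-\min\{j+1,J\}}F(\Lambda)$. Summing the geometric series, for every integer $n\ge0$,

$$
\sum_{n\le j\le J}N_j\le2^{-n}F(\Lambda). \tag{5.3}
$$

*Proof of parts (a) and (b).* By (5.2) and (5.3) with $n=0$, the right side of (5.1) is at most $3\sqrt2F(\Lambda)$.

Alternatively, take $n=4$ and bound each term with $j<4$ by $N_j\le F(1)$, which is Lemma 5.3 with $\lambda=1$. Since $2\sqrt2+\sqrt2/16<3$, the right side of (5.1) is also at most $3F(\Lambda)+h_0(\Lambda)F(1)$.

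Jensen's inequality and (3.1) give $\mathbb EZ\le\sigma T^{1/p}$, so $D\,\mathbb EF(\lambda)\le A_T(\lambda)+B_T(\lambda)$. Both parts now follow from (3.2). ∎

## 6 Lower Bounds

**Theorem 6.1 (Minimax regret; Aggarwal, 2026a).** *Let $P\in[0,D(T-1)]$ and $\Lambda=1+P/D$. On every compact convex domain of diameter $D>0$,*

$$
\tfrac1{20}\min\{A_T(\Lambda)+B_T(\Lambda),C_T\}\le\mathfrak R_T(P)\le3\min\{A_T(\Lambda)+B_T(\Lambda),C_T\}.
$$

By Theorem 5.1(a), Algorithm 1 is therefore within a factor $60\sqrt2$ of the minimax value, simultaneously for all $G,\sigma,p,P,T$.

Both terms of the lower bound come from Le Cam's two-point method. Choose $x^-,x^+\in\mathcal X$ at distance $D$, and put

$$
v=\frac{x^+-x^-}{D},\qquad z(x)=\Bigl\langle v,\,x-\frac{x^++x^-}{2}\Bigr\rangle .
$$

For $x\in\mathcal X$, both $\langle v,x-x^-\rangle$ and $\langle v,x^+-x\rangle$ are at most $D$, so $|z(x)|\le D/2$.

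Split the rounds into at most $\lfloor\Lambda\rfloor$ consecutive blocks, each of length at most $\lceil T/\lfloor\Lambda\rfloor\rceil$. Put $q=\Lambda/(4T)\le1/4$. A round has $n\le T/\lfloor\Lambda\rfloor\le2T/\Lambda$ predecessors in its block, so $nq\le1/2$.

Give the blocks independent uniform signs, and let $\nu_t$ be the sign of the block containing $t$. Choose $u_t\in\{x^-,x^+\}$ with $z(u_t)=-\nu_tD/2$. This comparator has path length at most $D(\lfloor\Lambda\rfloor-1)\le P$.

**Lemma 6.2 (Testing the sign).** *Let $\xi_1,\xi_2,\dots$ be i.i.d. finitely valued random variables with mean $\mu\ge0$, independent of the signs and the seed. Suppose that the laws of $(\xi_1,\dots,\xi_n)$ and its negative have total variation distance at most $1/2$ whenever $nq\le1/2$. Then every learner that observes $g_t=\nu_t\xi_tv$ satisfies*

$$
\mathbb E\sum_{t=1}^T\langle g_t,x_t-u_t\rangle
=\mathbb E\sum_{t=1}^T\mu\nu_t\bigl(z(x_t)-z(u_t)\bigr)\ge\frac{\mu DT}{4}.
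$$

*Proof.* The equality holds because $\xi_t$ is independent of $(\nu_t,x_t)$. Condition on the seed and the earlier blocks. Then $z(x_t)$ is a function of the preceding observations in the current block, with values in an interval of length $D$. Its means under $\nu_t=1$ and $\nu_t=-1$ thus differ by at most $D/2$. Hence $\mathbb E[\nu_tz(x_t)]\ge-D/4$, whereas $\nu_tz(u_t)=-D/2$. ∎

*Proof of Theorem 6.1.* Write $A=A_T(\Lambda)$, $B=B_T(\Lambda)$, and $\mathfrak R=\mathfrak R_T(P)$.

*Exact gradients.* Let $\xi_t=\pm G$ with probabilities $(1\pm\theta)/2$, where $\theta=\sqrt{q/2}$. By Cauchy–Schwarz, any two laws $\pi,\pi'$ on a finite set satisfy

$$
\mathrm{TV}(\pi,\pi')^2\le1-\Bigl(\sum_\omega\sqrt{\pi(\omega)\pi'(\omega)}\Bigr)^2 .
$$

For the laws in Lemma 6.2, the right side is at most $1-(1-\theta^2)^n\le n\theta^2\le1/4$. The vector $g_t$ is the exact gradient of the $G$-Lipschitz loss $\ell_t=\nu_t\xi_tz$. Apply the lemma with $\mu=G\theta$, and fix a realization of $(\nu,\xi)$ whose expected regret is at least the average. This gives

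$$
\mathfrak R\ge G\theta DT/4=A/(8\sqrt2).
$$

*Noisy gradients.* Let $\xi_t=\mu\beta_t/q$, where the $\beta_t$ are independent Bernoulli variables of mean $q$ and

$$
\mu=\min\bigl\{G,\ \tfrac{\sigma}{2}(4q)^{1-1/p}\bigr\}.
$$

Both laws in Lemma 6.2 put mass at least $1-nq\ge1/2$ on the zero vector, so the lemma applies.

For fixed signs, $g_t$ is a conditionally unbiased gradient of the $G$-Lipschitz loss $\ell_t=\mu\nu_tz$. The variable $X=\beta_t/q-1$ has $\mathbb E|X|\le2$ and $\mathbb EX^2\le1/q$. By Hölder's inequality,

$$
\mathbb E\|\epsilon_t\|^p=\mu^p\,\mathbb E|X|^p
\le\mu^p(\mathbb E|X|)^{2-p}(\mathbb EX^2)^{p-1}
\le(2\mu)^p(4q)^{1-p}\le\sigma^p .
$$

The oracle is therefore admissible. Fixing signs whose expected regret is at least the average gives

$$
\mathfrak R\ge\mu DT/4=\min\{C_T/4,\ B/8\}.
$$

Thus either $\mathfrak R\ge C_T/4$, or $A+B\le(8\sqrt2+8)\mathfrak R\le20\,\mathfrak R$. This proves the lower bound.

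*Upper bound.* A learner that knows $P$ can play $y_t^J$ with $J=\lfloor\log_4\Lambda\rfloor$. By Lemma 5.2 and (5.2),

$$
\sum_t\langle g_t,y_t^J-u_t\rangle\le D(S_J+cN_J)\le2\sqrt2\,DF(\Lambda).
$$

Taking expectations and using (3.2) gives $\mathfrak R\le\min\{2\sqrt2(A+B),C_T\}$. ∎

## 7 Conclusion

Once gradients are clipped at nested ranks, the optimal dynamic regret under heavy-tailed noise follows from the basic AdaGrad inequality. The moment order enters the upper bound only through an elementary comparison of sequence norms. Not knowing $G$, $\sigma$, $p$, the path length, and the horizon costs only a numerical factor. We have not tried to find the best such factor, and the argument relies on a bounded domain.

## AI Use Statement

An AI system produced the arguments and the text of this paper.

## Appendix A: Proof of Remark 4.1

For a level of rank $k$, keep $\tau_t=0$ for $t\le k$. Let $\tau_{k+1}$ be the mean of $\|g_1\|,\dots,\|g_k\|$, and for $t>k$ set

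$$
\tau_{t+1}=\tau_t+\frac{\max\{\|g_t\|-\tau_t,0\}}{k}. \tag{A.1}
$$

These thresholds need one scalar per level and one running sum of norms. Section 5 used only two properties of the thresholds: Lemma 5.3 and monotonicity in the rank. We check both.

*Lemma 5.3.* If $T\le k$, the two clipping rules agree. For $t\ge k$, let $b^t\in\mathbb R^t$ consist of $k$ copies of $\tau_{t+1}$, followed by the clipped norms of rounds $k+1,\dots,t$. Its largest entry is $\tau_{t+1}$, and the mass removed through round $t$ is $k\tau_{t+1}$. The quantity in Lemma 5.3 is therefore $\|b^T\|_2$.

To obtain $b^t$ from $b^{t-1}$, append $\|g_t\|$. If this entry exceeds $\tau_t$, swap it with the first entry and average the first $k$ entries. Thus $b^t$ arises from $(\|g_1\|,\dots,\|g_t\|)$ by permuting and averaging coordinates.

By Jensen's inequality, the vector $e$ with $e_i=\max\{b_i^T-G,0\}$ satisfies $\|e\|_p\le Z$. Its largest entry occurs at least $k$ times, so $\|e\|_2\le k^{1/2-1/p}Z$ as before. Hence $\|b^T\|_2\le G\sqrt T+k^{1/2-1/p}Z$, which proves the lemma.

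*Monotonicity.* Let $\tau'_t$ be the thresholds of a rank $k'>k$. For $t\le k'$ we have $\tau'_t=0\le\tau_t$. Next, $\tau'_{k'+1}$ is the mean of the entries of $b^{k'}$, so it is at most their maximum $\tau_{k'+1}$. The right side of (A.1) is nondecreasing in $\tau_t$ and nonincreasing in $k$. By induction, $\tau'_t\le\tau_t$ at all later rounds. ∎

## References

- V. Aggarwal (2026a). Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073.
- V. Aggarwal (2026b). Parameter-free interval-dynamic regret under heavy-tailed noise. arXiv:2610.02258.
- A. Cutkosky (2019). Artificial constraints and Lipschitz hints for unconstrained online learning. arXiv:1902.09013.
- J. Duchi, E. Hazan, and Y. Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research* 12, 2121–2159.
- T. van Erven, S. Sachs, W. M. Koolen, and W. Kotłowski (2021). Robust online convex optimization in the presence of outliers. arXiv:2107.01881.
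- H. Gokcesu and S. S. Kozat (2019). Efficient online convex optimization with adaptively minimax optimal dynamic regret. arXiv:1907.00497.
- H. Gokcesu and S. S. Kozat (2024). Universal online convex optimization with minimax optimal second-order dynamic regret. *IEEE Transactions on Automatic Control*.
- K. Gokcesu and H. Gokcesu (2020). Recursive experts: An efficient optimal mixture of learning systems in dynamic environments. arXiv:2009.09249.
- T. Holmstedt (1970). Interpolation of quasi-normed spaces. *Mathematica Scandinavica* 26, 177–199.
- Z. Liu (2025). Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. arXiv:2508.07473.
- S. Pasteris, C. Hicks, V. Mavroudis, and M. Herbster (2024). Online convex optimisation: The optimal switching regret for all segmentations simultaneously. arXiv:2405.20824.
- L. Zhang, S. Lu, and Z.-H. Zhou (2018). Adaptive online learning in dynamic environments. *NeurIPS*.
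- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 928–936.
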